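\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Bethe Formula for Almost Every LDPC Coset Code\\ under Adversarial
Channel Assignments:\\ Proof by a First Moment Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary low-density parity-check codes of length $n$ and bounded
degrees. The bits are sent over independent channels that may vary with the
position and may be chosen by an adversary who knows the code. Either the
channels are symmetric, or they are arbitrary and the coset is random. We prove
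that for all but a fraction $n^{-cn}$ of the graphs with given degrees, and
simultaneously for all channel assignments, the conditional entropy is within
$\epsilon n$ of the largest Bethe entropy of a fixed point of edge-dependent
density evolution. On locally tree-like graphs we show that this value is
asymptotically determined by the local statistics of the graph and the
channels. We obtain a matching criterion for vanishing bit-error probability on
binary symmetric channels. We also find that on every erasure pattern a typical
binary code is within $\epsilon n$ dimensions of the best code with the same
graph over any field. The proof counts graphs and uses no interpolation.
\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes go back to Gallager \cite{Gal}. Their
behavior under belief propagation (BP) is described by density evolution
\cite{RU}. Their behavior under maximum a posteriori (MAP) decoding is governed
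by the conditional entropy of the codeword given the channel outputs.
Statistical physics predicts that this entropy is the largest value of a Bethe
functional over the fixed points of density evolution.

Montanari \cite{Mon05} proved the lower bound by interpolation, under a
convexity condition on the check degrees. Kudekar and Macris \cite{KM} removed
this condition for some channels. Equality was obtained by spatial coupling for
regular codes with large degrees and even check degree \cite{GMU}, and by the
cavity method for inference problems that satisfy a convexity hypothesis
\cite{CKPZ,CHL}. These theorems concern an ensemble of codes on a channel that
is fixed before the code is drawn. Disorder independent of the graph is also
the setting of the Bethe state decomposition \cite{CP1,CP2} and of the recent
proofs of the M\'ezard--Parisi formula \cite{OAI,Pan}. For individual codes,
Macris and Vuffray \cite{MV} proved a Bethe formula at high noise.

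Vuffray and Misiakiewicz \cite{VM} took another route. They wrote the partition
function as a loop series \cite{CC} and bounded it by a first moment over the
graph. Their thresholds are not tight. They observed, however, that the
quantity to be controlled belongs to the graph ensemble and not to the channel,
and they asked for a sharper count that would locate the MAP threshold for a
large class of channels.

We take this observation as far as it can go. Is there one property of the
graph, established by counting, that determines the conditional entropy of an
individual code for \emph{every} assignment of channels to its positions? The
question matters because a code is built once, while puncturing, fading or
jamming patterns come later and may depend on it. Ensemble results do not
answer it. Concentration bounds the probability of a deviation $\epsilon n$ by
$e^{-c\epsilon^2n}$, and there are already $2^n$ erasure patterns.

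We show that the answer is yes, up to an error $\epsilon n$, for binary codes
of bounded degrees. When the channels are not symmetric we require a random
coset. No assumption is made on the noise level or on the parity of the
degrees. The formula is a maximum over fixed points with one density per
directed edge, so it looks like a global optimization problem. Our second
theorem shows that its value is nevertheless a local quantity. Even the case of
erasures appears to be new. The rank of a random sparse matrix is known
\cite{CEG}, and so is the use of matchings to bound it \cite{Lel}. We show that
the matching bound is nearly attained by all sets of columns at once.

The main tool is an entropy inequality. On almost every graph, a random
labeling with weak pair correlations has at most its Bethe entropy.
Inequalities of this kind originate with Bowen \cite{Bow} and Backhausz and
Szegedy \cite{BS}, and the use of many independent copies is related to work of
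Austin \cite{Aus}. We apply the inequality twice. Applied to the posterior
measure, it gives the upper bound. Here we also use the pinning lemma
\cite{Mon08,RT,CKPZ} and a cavity argument in the manner of \cite{CP1}. Applied
to the channel outputs together with quantized BP messages, it gives the lower
bound. This second use replaces interpolation and is the main new step. It
rests on showing that any fixed point can be traded for one whose messages are
nearly local functions of the transmitted bits and the outputs, a form of
endogeny \cite{AB}.

Section~\ref{sec:main} states the results. Section~\ref{sec:bethe} collects
properties of the Bethe entropy. Section~\ref{sec:first} contains the first
moment estimates and proves the formula. Section~\ref{sec:path} lists what
remains open. Two lemmas and the locality theorem are proved in the appendices.

\section{Main Results}\label{sec:main}

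\subsection{LDPC Codes and Channel Assignments}

Let $\Gamma=(V,C,E)$ be a simple bipartite graph with $n=|V|$ variable nodes
and $N=|E|$ edges. Variable degrees lie in $[1,\Delta]$ and check degrees lie
in $[2,\Delta]$, where $\Delta$ is fixed. We write $\partial$ for
neighborhoods. Entropies are in nats and $h_2$ is the binary entropy.

We say that \emph{almost every} graph has a property if there are $c>0$ and
$n_0$ such that, for $n\ge n_0$ and every degree sequence, the property fails
for at most a fraction $n^{-cn}$ of the graphs with these degrees. The
constants depend only on $\Delta$ and on the parameters in the statement.

Let $\sigma$ be uniform on $\{-1,1\}^V$. For a check $a$ put
$\sigma_a=(\sigma_i)_{i\in\partial a}$. A \emph{channel assignment} $q$ gives
each node $v\in V\cup C$ a channel $q_v$ with input $\sigma_v$ and an arbitrary
output alphabet. The outputs $s_v$ are independent given $\sigma$. We study
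\[
H_\Gamma(q):=H(\sigma\mid s).
\]
An LDPC code is obtained by taking $s_a=\prod_{i\in\partial a}\sigma_i$. Then
$\sigma$ is a uniform word in a uniform coset known to the receiver, and bit
$i$ is sent over $q_i$. If every $q_i$ is symmetric, all cosets are equivalent
and $H_\Gamma(q)$ is the conditional entropy of the linear code. It is then the
expected logarithm of the unperturbed ferromagnetic loop series of \cite{VM}.
Other choices of $q_a$ give deleted checks, generator-matrix codes and
nonlinear measurements.

\subsection{Density Evolution on a Fixed Graph}

A \emph{density} is a probability measure $\beta$ on $[-1,1]$ with mean zero.
We identify it with the channel whose uniform input $x$ and output $m$ have the
joint law $\frac12(1+xm)\beta(dm)$. Every binary-input channel is equivalent to
the density of its posterior mean. We write $\beta\preceq\beta'$ if $\beta$ is
a degraded version of $\beta'$. By Blackwell's theorem this holds if and only
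if
\begin{equation}\label{eq:order}
\int(m-t)_+\,\beta(dm)\le\int(m-t)_+\,\beta'(dm)\quad\text{for all }t\in[-1,1].
\end{equation}
We measure distances between laws with the Wasserstein distance $W$.

For a directed edge $e$, let $\bar e$ be its reversal and let $\sigma_e$ be the
bit at its variable end. Let $\In(v)$ be the set of edges directed into $v$,
and let $\pi=(\pi_e)$ give a density to each directed edge. The
\emph{experiment at $v$} consists of a uniform $\sigma_v$, its output $s_v$,
and conditionally independent observations $m_e$ of $\sigma_e$ through $\pi_e$
for $e\in\In(v)$. Density evolution is the map $T=T_q$ given, for $e\in\In(v)$,
by
\[
(T\pi)_{\bar e}:=\text{law of }
\E\big[\sigma_e\mid s_v,\,m_{\In(v)\setminus e}\big].
\]
Let $D(\beta,\beta')$ be the conditional entropy of a uniform bit observed
independently through $\beta$ and $\beta'$. The Bethe entropy and its largest
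value at a fixed point are
\begin{equation}\label{eq:bethe}
\cH(\pi,q):=\sum_{v\in V\cup C}H\big(\sigma_v\mid s_v,m_{\In(v)}\big)
-\sum_{e\in E}D(\pi_e,\pi_{\bar e}),\qquad
\Phi_\Gamma(q):=\max_{\pi=T_q\pi}\cH(\pi,q).
\end{equation}
A sum over $e\in E$ counts each edge once. A sum over $e$ with no range runs
over directed edges.

\subsection{The Bethe Formula and its Consequences}

\begin{thm}[Bethe Formula for All Channel Assignments]\label{thm:main}
For every $\epsilon>0$, almost every graph $\Gamma$ satisfies
\[
|H_\Gamma(q)-\Phi_\Gamma(q)|\le\epsilon n
\quad\text{for all channel assignments }q.
\]
\end{thm}

To state the second theorem we regard $q_v$ as a mark on $v$. We identify a
channel with the law of its posterior under uniform input, so that marks lie in
a compact metric space. Marked graphs \emph{converge locally} if, for each $R$,
the marked ball of radius $R$ around a uniform node converges in law up to
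isomorphism \cite{AL}. A fixed point on a random marked tree is \emph{local} if
$\pi_e$ is a measurable function of the marked tree seen from $e$. Its Bethe
entropy per node is the expectation, at the root $o$, of
\[
H(\sigma_o\mid s_o,m_{\In(o)})
-\tfrac12\sum_{e\in\In(o)}D(\pi_e,\pi_{\bar e}).
\]

\begin{thm}[Locality]\label{thm:local}
Let $(\Gamma_k,q_k)$ converge locally to a random marked tree. Then
$\Phi_{\Gamma_k}(q_k)$, divided by the number of nodes, converges to the
supremum of the Bethe entropy per node over the local fixed points on that
tree.
\end{thm}

Now let bit $i$ of the linear code be sent over a binary symmetric channel with
flipping probability $p_i$. Let $P_\Gamma(p)$ be the average bit-error
probability of the decoder that samples each bit from its posterior marginal.

\begin{cor}[Bit-Error Probability]\label{cor:bsc}
For every $\epsilon>0$, almost every graph has the following property. For all
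$\eta>0$ and all $p\in[\eta,1/2]^V$,
\[
4\eta^2P_\Gamma(p-\eta)-\epsilon\;\le\;\Phi_\Gamma(p)/n\;\le\;
h_2\big(P_\Gamma(p)\big)+\epsilon .
\]
\end{cor}

Hence $\Phi_\Gamma(p)=o(n)$ is necessary for a vanishing bit-error probability
at $p$, and sufficient at $p-\eta$ for every fixed $\eta>0$.

\begin{cor}[All Erasure Patterns]\label{cor:bec}
Let $\mathcal C_S$ be the space of codewords supported in $S\subset V$. For
every $\epsilon>0$, almost every graph satisfies, for all $S$,
\[
0\le\dim\mathcal C_S-\max_{U\subset S}\big(|U|-|\partial U|\big)\le\epsilon n .
\]
\end{cor}

\begin{rem}
The left inequality in Corollary~\ref{cor:bec} holds for every code with Tanner
graph $\Gamma$ over any field. A typical binary code is therefore maximally
recoverable \cite{GHJY} up to $\epsilon n$ dimensions. Some graphs must be
excluded, as one sees by duplicating every check of a regular code.

Almost every graph is locally tree-like (Lemma~\ref{lem:stars}). By the two
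theorems, an adversary can therefore affect the entropy per bit only through
the local statistics of the assignment. For a regular code on a single channel,
local fixed points are those of ordinary density evolution, and one finds the
usual replica-symmetric expression. Finally, the exceptional set is so small
that the results hold with high probability in any ensemble whose probabilities
exceed the uniform ones by at most a factor $n^{o(n)}$.
\end{rem}

\section{The Bethe Entropy along Density Evolution}\label{sec:bethe}

\subsection{Monotonicity}

We use one elementary inequality throughout. If $A$ and $B$ are conditionally
independent given $(X,G)$, then
\begin{equation}\label{eq:sub}
I(X;A\mid B,G)\le I(X,B;A\mid G)=I(X;A\mid G).
\end{equation}
The map $T_q\pi$ is monotone in $\pi$ and in $q$ for the degradation order. Its
components, and the terms of \eqref{eq:bethe}, are continuous in the densities
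and channels involved. Indeed, by Bayes' rule they are given by integrals of
$Z\psi(\text{posterior})$ against product measures. Here $Z$ is the
normalization and $\psi$ is continuous, so the integrand extends continuously
to $Z=0$. By compactness the continuity is uniform.

The next lemma is the analogue on a fixed graph of the monotonicity of the
potential in \cite{KYMP}. It also shows that fixed points exist, so that the
maximum in \eqref{eq:bethe} is attained.

\begin{lem}\label{lem:mono}
If $\pi\preceq T\pi$ or $\pi\succeq T\pi$ on all edges, then $T^t\pi$ converges
monotonically to a fixed point $\pi^\infty$, and
$\cH(\pi^\infty,q)\ge\cH(\pi,q)$.
\end{lem}

\begin{proof}
The function $\cH$ is affine in each $\pi_e$. For $e\in\In(v)$, the chain rule
writes the term of $v$ as $D(\pi_e,(T\pi)_{\bar e})$ plus a term that does not
depend on $\pi_e$. Extend $D$ bilinearly and set $\pi^x=(1-x)\pi+xT\pi$. Then
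\[
\frac{d}{dx}\cH(\pi^x,q)
=\sum_eD\big((T\pi)_e-\pi_e,\;(T\pi^x)_{\bar e}-\pi^x_{\bar e}\big).
\]
By \eqref{eq:sub}, $D(\beta'-\beta,\gamma'-\gamma)\ge0$ whenever
$\beta\preceq\beta'$ and $\gamma\preceq\gamma'$. If $\pi\preceq T\pi$, then
$\pi^x\preceq T\pi\preceq T\pi^x$, so every term is non-negative. In the other
case both orders are reversed. Thus $\cH(T\pi,q)\ge\cH(\pi,q)$. The iterates
are monotone, they converge by \eqref{eq:order}, and continuity completes the
proof.
\end{proof}

\subsection{Changing the Channels}

\begin{lem}\label{lem:cont}
Let $q\preceq q'$, and put $d=\sum_vI(\sigma_v;s'_v\mid s_v)$, where $s_v$ is
obtained by degrading $s'_v$. Then each of $H_\Gamma(q)-H_\Gamma(q')$,
$\cH(\pi,q)-\cH(\pi,q')$ and $\Phi_\Gamma(q)-\Phi_\Gamma(q')$ lies in $[0,d]$.
\end{lem}

\begin{proof}
The first two claims follow from the chain rule and \eqref{eq:sub}. A fixed
point of $T_q$ satisfies $\pi\preceq T_{q'}\pi$, and a fixed point of $T_{q'}$
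satisfies $\pi\succeq T_q\pi$. Lemma~\ref{lem:mono} gives the third claim.
\end{proof}

\begin{lem}\label{lem:approx}
Let all $\pi_e$ be supported in $[-1+\kappa,1-\kappa]$, and let $q\preceq q'$.
Then
\[
\cH(\pi,q')\le\Phi_\Gamma(q')
+\frac{2\Delta}{\kappa}\sum_eW\big(\pi_e,(T_q\pi)_e\big).
\]
\end{lem}

\begin{proof}
Let $w_v$ be the sum of these distances over the edges leaving $v$. Define
$q''$ from $q'$ by also revealing $\sigma_v$ with probability
$\theta_v=\min(1,2w_v/\kappa)$. We check $\pi\preceq T_{q''}\pi$ with
\eqref{eq:order}. For $|t|\ge1-\kappa$, the integral for $\pi_e$ has the least
possible value $(-t)_+$. For $|t|<1-\kappa$ it is at most $(1-\kappa-t)/2$,
whereas a perfect observation gives $(1-t)/2$. The gain $\theta_v\kappa/2$
covers the loss $w_v$, unless $\theta_v=1$, in which case the claim is trivial.
Lemmas~\ref{lem:mono} and~\ref{lem:cont} now give
\[
\cH(\pi,q')-\Delta\sum_v\theta_v\le\cH(\pi,q'')
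\le\Phi_\Gamma(q'')\le\Phi_\Gamma(q').\qedhere
\]
\end{proof}

It suffices to prove Theorem~\ref{thm:main} for assignments with values in a
fixed finite family $\mathcal Q$ of channels that have finite outputs and
strictly positive transition probabilities. To see this, first replace each
output by the cell of a fine partition of the simplex that contains its
posterior. By Lemma~\ref{lem:cont} this changes $H_\Gamma/n$ and
$\Phi_\Gamma/n$ arbitrarily little. Then replace each transition matrix by a
nearby positive matrix from a finite grid. The two outputs can be coupled to
agree with probability close to one. Fano's inequality and Lemma~\ref{lem:cont}
compare both assignments with the one that outputs the coupled pair.

From now on $\mathcal Q$ is fixed, and implied constants may depend on $\Delta$
and $\mathcal Q$.

\section{First Moment Method}\label{sec:first}

\subsection{Probability Estimates on Graphs}

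For a family $z=(z_j)$ with values in a finite set $\cA$ and with law $\nu$,
put
\[
\rho(\nu)=\sum_{j,j'}\|\nu_{jj'}-\nu_j\otimes\nu_{j'}\|_1 .
\]
We call the family \emph{pure} if $\rho\le n^{2-\alpha}$, where $\alpha=1/40$.
If $|f_j|\le1$, then $\sum_jf_j(z_j)$ has variance at most $\rho$. By
Cauchy--Schwarz, for every event $A$ and every symbol $x$,
\begin{equation}\label{eq:bessel}
\sum_j|\Cov(1_A,1_{z_j=x})|\le\sqrt{\rho}.
\end{equation}

We recall the pinning lemma \cite{Mon08,RT,CKPZ}. A \emph{$K$-list} consists of
$k$ independent uniform variable nodes, with $k$ uniform in $\{0,\dots,K-1\}$.
If $\nu$ is the conditional law of a random $z\in\cA^V$ given its values on a
$K$-list, then
\begin{equation}\label{eq:pin}
\E\rho(\nu)\le n^2\sqrt{2\ln|\cA|/K}.
\end{equation}
Indeed, the conditional mutual informations of two uniform coordinates
telescope in $k$ to at most $\ln|\cA|$, and Pinsker's inequality applies.

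We count graphs as bijections between $N$ check sockets and $N$ variable
sockets. There are $N!\ge N^Ne^{-N}$ bijections. For large $n$, a fraction
bounded away from zero give simple graphs, each equally often.

A \emph{labeling} $z$ gives a symbol $y_v\in\cA$ to each node and a symbol
$z_e\in\cA$ to each edge. We write $z_v=(y_v,(z_e)_{e\ni v})$.

\begin{lem}[Entropy Inequality]\label{lem:star}
Fix $\cA$ and $\delta>0$. On almost every graph, every random labeling with
pure edge labels satisfies
\begin{equation}\label{eq:star}
H(z)\le\sum_vH(z_v)-\sum_{e\in E}H(z_e)+\delta n .
\end{equation}
\end{lem}

\begin{proof}
We may assume $|\cA|\ge2$. Let $L=\lfloor\alpha\ln n/(4\ln|\cA|)\rfloor$. First
fix a graph and such a labeling, and draw $L$ independent copies. Edge $e$ then
carries a word $w_e\in\cA^L$. Let $\hat p$ be the empirical law of these words,
and let $p$ be the average of $\E\hat p$ and the uniform law. The Efron--Stein
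inequality over the copies bounds the variance of $\hat p(w)$ by
$Ln^{-\alpha}$. Therefore $\hat p\le2p$ everywhere, except with probability
$|\cA|^{3L}Ln^{-\alpha}\le Ln^{-\alpha/4}$. We always have
$\hat p\le2|\cA|^Lp$. Gibbs' inequality gives, for large $n$,
\begin{equation}\label{eq:word}
\E\ln\hat p(w_e)\le\E\ln p(w_e)+1\le-LH(z_e)+1 .
\end{equation}

Let $\mathcal B$ be the set of bijections on which the lemma fails, and choose
a violating labeling for each. Draw $\Gamma$ uniformly from $\mathcal B$, then
draw $L$ copies of its labeling. Let $Z_v$ list the copies of $z_v$, with edges
in socket order, and let $Z=(Z_v)$. Below, entropies of $z$ are taken at fixed
$\Gamma$. Describing $Z_v$ first by its type and then within its type gives
\[
H(Z_v)\le L\,\E H(z_v)+O(\ln L).
\]
Given $Z$, the bijection must join sockets that carry the same word. By
\eqref{eq:word},
\[
H(\Gamma\mid Z)\le\E\sum_w\ln\big((N\hat p(w))!\big)
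\le\E\sum_{e\in E}\ln(N\hat p(w_e))
\le N\ln N-L\,\E\sum_{e\in E}H(z_e)+N .
\]
Since $H(\Gamma,Z)=\ln|\mathcal B|+L\,\E H(z)$, we obtain
$\ln|\mathcal B|\le N\ln N-L\delta n+O(n\ln L)$. This proves the lemma.
\end{proof}

The second estimate concerns laws that ignore part of the graph. A \emph{rule}
consists of a set $M\subset C$ and a map that assigns a law on $\cA^V$ to each
wiring of the checks outside $M$. Let $S_i$ consist of $i$ and the variables
that share a check with $i$.

\begin{lem}\label{lem:stars}
Fix $R$, $\cA$ and $\delta>0$.
\begin{enumerate}
\item In almost every graph, at most $\delta n$ balls of radius $R$ contain a
cycle.
\item Fix a family of $e^{O(n)}$ rules. In almost every graph the following
holds for each rule whose law is pure. There are at most $\delta n$ variables
$i$ with $\partial i\subset M$ for which the law of $(z_j)_{j\in S_i}$ is at
total variation distance more than $\delta$ from the product of its marginals.
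\end{enumerate}
\end{lem}

\begin{proof}
See Appendix~\ref{app:stars}.
\end{proof}

\subsection{The Lower Bound}

Let $\pi$ attain $\Phi_\Gamma(q)$, and let $0<\epsilon<1$. Define $q^\theta$ by
letting each variable also output, with probability $\theta$, a copy of its bit
that is flipped with probability $1/4$. By Lemmas~\ref{lem:mono}
and~\ref{lem:cont}, $\pi^\theta:=\lim_tT_{q^\theta}^t\pi$ is a fixed point that
increases with $\theta$, and
\begin{equation}\label{eq:theta}
\cH(\pi^\theta,q^\theta)\ge\Phi_\Gamma(q)-\theta n,\qquad
H_\Gamma(q)\ge H_\Gamma(q^\theta).
\end{equation}

Consider the computation tree of depth $k$ behind a directed edge $e$. The edge
$e$ has depth $0$, and the tail of an edge of depth $j$ has level $j$. Draw
independent uniform bits at the variable nodes, and outputs from $q^\theta$ at
the levels $0,\dots,k-1$. Observe $\sigma_f$ through $\pi^\theta_f$ on each
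edge $f$ of depth $k$. For any edge $f$ of the tree, let $h_f$ be the half
log-likelihood of $\sigma_f$ given the data behind $f$. Since $\pi^\theta$ is a
fixed point, $\tanh h_f$ has law $\pi^\theta_f$, and the experiments of
different depths are consistent.

Likelihood ratios of the channels are bounded. Hence messages that leave a
check are bounded whatever the inputs, and $|h_f|\le B$ on all edges for a
constant $B$. BP computes $h_e$ as a function $F^k_e$ of the outputs and of the
messages of depth $k$. For $k\ge2$ this function is bounded by $B$ for all real
inputs, and its second derivatives are $O_k(1)$. Define
\[
\chi_k:=\sum_e\E\sum_{f\text{ of depth }k}
\Big(\frac{\partial F^k_e}{\partial h_f}\Big)^2 .
\]
Let $g^k_e$ be the conditional expectation of $h_e$ given all bits and node
outputs in the tree of depth $k$.

\begin{lem}\label{lem:chi}
There is $\theta\in(0,\epsilon)$ such that $\sum_{k\ge2}\chi_k=O(n/\epsilon)$.
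Moreover $\sum_e\E(h_e-g^k_e)^2=O(\chi_k)$, uniformly in $k\ge2$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:chi}.
\end{proof}

Fix this $\theta$. We choose small constants $\eta_1,\tau,\eta_2$ in this
order. By the lemma there are depths $2\le k\le k_0(\epsilon,\eta_1)$ and
$2\le K\le K_0(\epsilon,\eta_2)$ with $\chi_k\le\eta_1n$ and
$\chi_K\le\eta_2n$. The bounds $k_0$ and $K_0$ do not depend on $\Gamma$ or
$q$.

\emph{The labeling.} Evaluate $g_e^K$ on the true bits and outputs of
$(\Gamma,q^\theta)$. Give each directed edge an independent uniform dither
$\xi_e\in[0,1)$, and set
\[
u_e=\lfloor g^K_e/\tau+\xi_e\rfloor .
\]
Let $U_e$ list the $u_f$ of depths $0,\dots,k-1$ and the outputs of levels
$0,\dots,k-2$ behind $e$. Label node $v$ by $s_v$ and each edge by
$(U_e,U_{\bar e})$. The alphabet has bounded size. For fixed $\xi$, labels at
large distance are independent, so the labeling is pure.

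If $e$ leaves $v$, then $U_e$ is a function of $u_e$, $s_v$ and $U_{\In(v)}$.
Lemma~\ref{lem:star} therefore gives
\begin{equation}\label{eq:lower}
H(s)\le\sum_vH(s_v,U_{\In(v)})-\sum_{e\in E}H(U_e,U_{\bar e})
+\sum_v\sum_{e\text{ leaving }v}H(u_e\mid s_v,U_{\In(v)})+\epsilon n .
\end{equation}
Here and below entropies are taken at fixed $\xi$ and then averaged over $\xi$.
By Lemma~\ref{lem:stars} we may disregard the nodes whose ball of radius
$K_0+k_0+3$ contains a cycle, at a cost $\epsilon n$.

\emph{Passing to exact messages.} Around each remaining node, extend the true
bits and outputs to a tree experiment of depth $K+k+1$. Define $u^*_f$ and
$U^*_e$ as above with $h_f$ in place of $g^K_f$. Since
\begin{equation}\label{eq:floor}
\E_\xi\big|\lfloor x+\xi\rfloor-\lfloor y+\xi\rfloor\big|=|x-y|,
\end{equation}
Lemma~\ref{lem:chi} shows that the average probability of $U_e\ne U^*_e$ is
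$O_{k_0}(\sqrt{\eta_2}/\tau)$. The alphabet does not depend on $\eta_2$. For
small $\eta_2$, Fano's inequality thus lets us replace $u,U$ by $u^*,U^*$ in
\eqref{eq:lower} at a cost $\epsilon n$.

\emph{The third sum is small.} The pair $(s_v,U^*_{\In(v)})$ contains all the
outputs that enter $F^k_e$. For each $f$ of depth $k$ it also gives the
estimate $\tilde h_f=\tau(u^*_f+\frac12-\xi_f)$. The errors $\tilde h_f-h_f$
are uniform on $[-\tau/2,\tau/2]$, mutually independent, and independent of the
messages and outputs. Let $\tilde h_e$ be the value of $F^k_e$ at these
estimates. By Taylor's formula and Cauchy--Schwarz,
\[
\frac1n\sum_e\E|\tilde h_e-h_e|\le O(\tau\sqrt{\eta_1})+O_{k_0}(\tau^2).
\]
By \eqref{eq:floor}, the integer
$Y=u^*_e-\lfloor\tilde h_e/\tau+\xi_e\rfloor$ has
$\E|Y|=\E|\tilde h_e-h_e|/\tau$. Comparison with the geometric law gives
$H(Y)\le3\sqrt{\E|Y|}$. Hence the third sum is at most $\epsilon n$ if $\eta_1$
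and then $\tau$ are small.

\emph{The first two sums give the Bethe entropy.} For fixed $\xi$, the labels
$U^*_e$ with $e\in\In(v)$ are conditionally independent observations of the
bits $\sigma_e$. Let $\pi^*_e$ be their densities. Then
\begin{align*}
H(s_v,U^*_{\In(v)})&=H(\sigma_v)+H(s_v\mid\sigma_v)
+\sum_{e\in\In(v)}H(U^*_e\mid\sigma_e)-H(\sigma_v\mid s_v,U^*_{\In(v)}),\\
H(U^*_e,U^*_{\bar e})&=\ln2+H(U^*_e\mid\sigma_e)+H(U^*_{\bar e}\mid\sigma_e)
-D(\pi^*_e,\pi^*_{\bar e}).
\end{align*}
The first two sums in \eqref{eq:lower} therefore combine to
$n\ln2+\sum_vH(s_v\mid\sigma_v)-\cH(\pi^*,q^\theta)$.

The label $U^*_e$ is a function of the data behind $e$, and it determines $h_e$
within $\tau$. Thus $\E[\sigma_e\mid U^*_e]=\E[\tanh h_e\mid U^*_e]$ is within
$\tau$ of $\tanh h_e$, and $W(\pi^*_e,\pi^\theta_e)\le\tau$. For small $\tau$
we may replace $\pi^*$ by $\pi^\theta$ at a cost $\epsilon n$.

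Finally, $H(s)=n\ln2+\sum_vH(s_v\mid\sigma_v)-H_\Gamma(q^\theta)$. With
\eqref{eq:theta}, we have shown that on almost every graph and for all $q$,
\begin{equation}\label{eq:LB}
H_\Gamma(q)\ge\Phi_\Gamma(q)-O(\epsilon n).
\end{equation}

\subsection{The Upper Bound}

Fix $\epsilon>0$. Let $M$ contain each check independently with probability
$\epsilon$, and let $q^M$ be $q$ with the outputs of $M$ removed. Let $J$ be a
$\lceil n^{1/2}\rceil$-list and $J'$ an independent
$\lceil n^{1/10}\rceil$-list. All laws below are conditional on $(M,J,J')$, and
expectations also average over this triple.

Let $Y$ consist of $\sigma_J$ and the outputs outside $M$. Let $\mu$ be the
posterior of $\sigma$ given $Y$, with means $m_j$. By \eqref{eq:pin},
$\E\rho(\mu)=O(n^{7/4})$. We apply Lemma~\ref{lem:star} to the labeling
$z_e=\sigma_e$ under $\mu$, and obtain for large $n$
\begin{equation}\label{eq:upper}
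H_\Gamma(q)\le\E H(\mu)+\sqrt n
\le\E\Big[\sum_vH(\mu_v)-\sum_{e\in E}H(\mu_e)\Big]+2\epsilon n .
\end{equation}
It remains to recognize an approximate fixed point on the right.

Put $u_j=\lfloor m_j/\tau+\xi_j\rfloor$, with independent uniform dithers, and
let $\omega=u_{J'}$. A superscript $i$ denotes the same objects with $M$
replaced by $M\cup\partial i$ and all other randomness unchanged. We use
Lemma~\ref{lem:stars} with a tolerance $\delta$. A bounded error attached to
$i$ is called \emph{negligible} if its expectation, averaged over $i$, can be
made arbitrarily small, uniformly in $q$, by taking $\tau$ and $\delta$ small
and $n$ large. We may assume that $S_i$ avoids $J\cup J'$ and that the ball of
radius two around $i$ is a tree. The following four statements hold up to
negligible errors.
\begin{enumerate}
\item[(a)] Under $\mu^i$, the bits $(\sigma_j)_{j\in S_i}$ are independent.
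\item[(b)] Given $\omega^i$, the means $(m^i_j)_{j\in S_i}$ are independent, in
the distance $W$.
\item[(c)] $\omega^i=\omega$.
\item[(d)] $\E[m^i_j\mid\omega^i]=0$ for $j\in S_i$.
\end{enumerate}

For (a) and (b), note that $\mu$ and the law of $u$ given $\omega$ are given by
rules. These are indexed by $q$, $M$, $J$, $J'$ and the value of $Y$ or
$\omega$, so there are $e^{O(n)}$ of them. By \eqref{eq:pin} both laws are pure
with probability $1-o(1)$. The set $M\cup\partial i$ is distributed as $M$
conditioned on $\partial i\subset M$, an event of probability at least
$\epsilon^\Delta$. Lemma~\ref{lem:stars} thus bounds the average error by
$O(\epsilon^{-\Delta}\delta+\tau)+o(1)$.

For (c), $\mu$ is obtained from $\mu^i$ by a reweighting that depends only on
$\sigma_{S_i}$ and is bounded above and below. By \eqref{eq:bessel}, the
average of $\E|m_j-m^i_j|$ over $j$ is $O(n^{-1/8})$. By \eqref{eq:floor},
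$\omega^i\ne\omega$ has probability $O(n^{1/10-1/8}/\tau)$.

For (d), the bits are independent, so
$\sum_jI(\sigma_j;\omega)\le H(\omega)=o(n)$. Now use (c) and the identity
$\E[m^i_j\mid\omega^i]=\E[\sigma_j\mid\omega^i]$.

We can now define the densities. Let $m_{j\to a}$ be the posterior mean of
$\sigma_j$ given $Y$ without $s_a$, and set it to zero if $j\in J$. For a
constant $\kappa>0$, these means and all messages that leave a check lie in
$[-1+\kappa,1-\kappa]$. Let $\pi_{j\to a}$ be the law of $m_{j\to a}$ given
$\omega$, mixed with an atom at one end of this interval so as to have mean
zero. Put $\pi_{a\to j}=(T_{q^M}\pi)_{a\to j}$.

Consider the following tree experiment around $i$. The bits of $S_i$ are
independent and uniform. The node $i$ and its checks produce outputs under
$q^M$. Each $j\in\partial a\setminus i$, for $a\in\partial i$, is observed
through $\pi_{j\to a}$. We claim that, given $\omega$, this experiment
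describes the true posteriors near $i$ up to a negligible error.

Indeed, by (a), the posterior of $\sigma_{S_i}$ given $Y$ is close to the one
that Bayes' rule gives from independent bits with means $m^i_j$ and the outputs
of $\partial i\setminus M$. The same holds when one output $s_a$ is removed.
These are Lipschitz functions of the means. In particular $m_{j\to a}$ is close
to $m^i_j$ for $j\in\partial a\setminus i$. By (b), (c) and (d), these means
are nearly independent given $\omega^i$, with laws close to $\pi_{j\to a}$. The
pair $(\sigma_i,s_i)$ is independent of them and of $\omega^i$. Given $Y^i$,
the bits are described by (a), and the outputs of $\partial i$ are drawn from
the bits. By (c) we may then condition on $\omega$ in place of $\omega^i$. This
proves the claim.

Two consequences follow. First, $W(\pi_{i\to a},(T_{q^M}\pi)_{i\to a})$ is
negligible. Second, given $\omega$, the expectations of $H(\mu_i)$, $H(\mu_a)$
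and $H(\mu_e)$, for $a\in\partial i$ and $e\ni i$, differ negligibly from the
corresponding terms of $\cH(\pi,q^M)$. By \eqref{eq:upper} and
Lemmas~\ref{lem:approx} and~\ref{lem:cont},
\begin{equation}\label{eq:UB}
H_\Gamma(q)\le\E\,\cH(\pi,q^M)+3\epsilon n
\le\E\,\Phi_\Gamma(q^M)+4\epsilon n\le\Phi_\Gamma(q)+O(\epsilon n).
\end{equation}

\subsection{Proof of the Formula and its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine \eqref{eq:LB} and \eqref{eq:UB} with the reduction to $\mathcal Q$. We
used Lemmas~\ref{lem:star} and~\ref{lem:stars} finitely many times, with
parameters and families of rules that do not depend on $q$. The exceptional set
is therefore the same for all assignments.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bsc}]
The right inequality is Fano's inequality combined with Theorem~\ref{thm:main}.
For the left one we use a finite-difference form of the GEXIT argument
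\cite{MMRU}; see \cite{Kas} for a related conversion. Let $s'_i$ be the output
at $p_i-\eta$. Obtain $s_i$ by flipping $s'_i$ with a suitable probability
$t_i\le1/2$. Condition throughout on the syndrome. By \eqref{eq:sub},
\[
H_\Gamma(p)\ge I(\sigma;s'\mid s)
\ge\sum_iI(\sigma_i;s'_i\mid s_i,s'_{V\setminus i}).
\]
Given $s_i$, the two input values give laws of $s'_i$ at total variation
distance $(1-t_i)\eta/(p_i(1-p_i))\ge2\eta$. Let $b_i$ be the probability of
$\sigma_i=1$ given $(s_i,s'_{V\setminus i})$. By Pinsker's inequality the $i$th
term is at least $4\eta^2\,\E[2b_i(1-b_i)]$. By concavity this expectation is
at least the error probability of sampling bit $i$ given $s'$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bec}]
The left inequality follows by counting equations. For the right one, apply
\eqref{eq:pin} with $K=\lceil\sqrt n\,\rceil$ to a uniform word of
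$\mathcal C_S$. We obtain an affine subspace of dimension at least
$\dim\mathcal C_S-\sqrt n$ whose uniform law has pure edge labels
$z_e=\sigma_e$. Let $U\subset S$ be its set of non-constant coordinates. A
check with $k\ge1$ neighbors in $U$ has entropy at most $(k-1)\ln2$. The two
sums in \eqref{eq:star} thus combine to at most $(|U|-|\partial U|)\ln2$.
\end{proof}

Theorem~\ref{thm:local} is proved in Appendix~\ref{app:local}.

\section{Path Forward}\label{sec:path}

\subsection{A Fixed Coset on Asymmetric Channels}

On asymmetric channels we average over the coset. The proof uses this to
approximate exact checks by noisy ones. A formula that also holds for every
fixed coset would need a direct treatment of exact checks.

\subsection{Block Errors}

An error $\epsilon n$ does not detect a few undecodable bits, so our results
say nothing about block errors. The proof of Lemma~\ref{lem:star} allows
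$\delta$ of order $\ln\ln n/\ln n$, at the price of a larger exceptional set.
It would be useful to know the true order of the error in
Corollary~\ref{cor:bec}.

\subsection{Effective Locality}

Theorem~\ref{thm:local} is proved by compactness and gives no bound on the
radius needed for a given accuracy. For erasure patterns the problem is a
maximum matching, which has a dual certificate. We do not know whether
$\Phi_\Gamma$ has a similar dual for general channels.

\appendices

\section{Proof of Lemma~\ref{lem:stars}}\label{app:stars}

In both parts we mark $k=\Omega(n)$ check sockets of a bad graph. We do it so
that, given the unmarked sockets and $O(n)$ further bits, each marked socket
has $O(n^{1-\alpha/2})$ possible images. The number of bad bijections is then
at most $e^{O(n)}N^{N-k}n^{(1-\alpha/2)k}$, which suffices.

For the first part, a bad graph has $\Omega(n)$ disjoint cycles of length at
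most $2R+1$. Mark one socket on each. Its variable is within distance $2R$ of
its check along unmarked edges, which leaves $O(1)$ images.

For the second part, specify the offending rule. Choose $\Omega(n)$ offending
variables $i$ with pairwise disjoint sets $\partial i$. List $S_i$ as
$j_0=i,j_1,\dots$, in order of first appearance on the sockets of $\partial i$.
For some $t\ge1$, the law of $(z_{j_0},\dots,z_{j_t})$ is at distance more than
$\delta/\Delta^2$ from the product of the laws of $(z_{j_0},\dots,z_{j_{t-1}})$
and $z_{j_t}$. Mark the socket at which $j_t$ first appears, and record which
socket of the same check leads to $i$.

Marked sockets belong to $M$, so the unmarked ones determine the law. No marked
socket leads to a chosen variable, because the sets $\partial i$ are disjoint.
The unmarked sockets therefore also determine $i$, $\partial i$ and
$j_0,\dots,j_{t-1}$. By \eqref{eq:bessel} there are only $O(n^{1-\alpha/2})$
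candidates for $j_t$.\qed

\section{Proof of Lemma~\ref{lem:chi}}\label{app:chi}

In the posterior on the tree, $h_f$ enters through the weight
$e^{h_f\sigma_f}$. Hence
\[
\frac{\partial F^k_e}{\partial h_f}
=\frac{\Cov(\sigma_e,\sigma_f)}{1-\tanh^2h_e},
\]
and the denominator is bounded below. We also have
\[
\Cov(\sigma_e,\sigma_f)=\tfrac12\operatorname{Var}(\sigma_f)
\big(\E[\sigma_e\mid\sigma_f=1]-\E[\sigma_e\mid\sigma_f=-1]\big).
\]
A bounded change of the field on $\sigma_f$ changes the variance by a bounded
factor and leaves the bracket unchanged. So it changes the covariance by a
bounded factor.

Given all bits and node outputs, the messages of depth $k$ are independent. By
the last observation, resampling one of them changes $h_e$ by
$O(|\partial F^k_e/\partial h_f|)$. The Efron--Stein inequality gives the
second claim.

For the first claim, let $Q(\theta)=\sum_e\int m^2\pi^\theta_e(dm)$. This
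function is non-decreasing with values in $[0,2N]$. There is thus
$\theta\in(0,\epsilon)$ with $Q'(\theta)\le2N/\epsilon$. For $\theta'>\theta$
and any $K$ we have $\pi^{\theta'}\succeq T^K_{q^{\theta'}}\pi^\theta$, with
equality at $\theta'=\theta$. So $Q'(\theta)$ is at least the derivative in
$\theta'$ of the summed second moments of $T^K_{q^{\theta'}}\pi^\theta$.

This derivative is a sum over $e$ and over the variable nodes $j$ of level less
than $K$ behind $e$. Let $m^+$ and $m^-$ be the posterior means of $\sigma_e$
with and without the extra output of $j$. The term of $(e,j)$ is
\[
\E(m^+)^2-\E(m^-)^2=\E(m^+-m^-)^2
=\E\,\frac{\Cov^-(\sigma_e,\sigma_j)^2}{4-\langle\sigma_j\rangle_-^2},
\]
where the covariance and the mean $\langle\sigma_j\rangle_-$ are taken without
that output. The extra output is a bounded field on $\sigma_j$. The term is
therefore at least a constant times $\E\Cov(\sigma_e,\sigma_j)^2$. Each $j$ is
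the variable end of at most $\Delta$ edges. Hence
$\sum_{k=2}^{K-1}\chi_k=O(Q'(\theta))$, uniformly in $K$.\qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

We use the theory of unimodular random networks \cite{AL}. We also use the
theorem that every unimodular random marked tree is a local limit of finite
marked graphs \cite{BLS}. Lemma~\ref{lem:mono} and the statements on Bethe
entropies in Lemma~\ref{lem:cont} hold on unimodular trees. The proofs are the
same, with sums replaced by expectations at the root and rearranged by mass
transport. Iterating $T$ preserves locality.

Replace each output, with a small probability, by an independent sample of its
marginal law. This degradation is a continuous map on marks. By
Lemma~\ref{lem:cont} it changes both sides of the theorem arbitrarily little.
We may thus assume that all likelihood ratios are bounded. All fixed points are
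then supported in an interval $[-1+\kappa,1-\kappa]$.

We need a richer perturbation than before. Under $q^\theta$, each node $v$ has
an extra output with probability $\theta$. This output consists of a function
$w$ of the input, uniform among those with values in $[1/3,2/3]$, and of a
Bernoulli variable with mean $w(\sigma_v)$.

An \emph{extension} is a unimodular tree with marks $(q,\pi)$, where the
$q$-marked tree has the given limit law and $\pi=T_{q^\theta}\pi$. Let
$\varphi^*(\theta)$ be the largest Bethe entropy per node of an extension. It
is attained by compactness. Let $\varphi(\theta)\le\varphi^*(\theta)$ be the
supremum over local fixed points. Both functions are Lipschitz by
Lemma~\ref{lem:cont}. Write $|\Gamma|$ for the number of nodes. For any
sequence with the given limit,
\begin{equation}\label{eq:sandwich}
\varphi(\theta)\le\liminf_k\frac{\Phi_{\Gamma_k}(q_k^\theta)}{|\Gamma_k|}
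\le\limsup_k\frac{\Phi_{\Gamma_k}(q_k^\theta)}{|\Gamma_k|}\le\varphi^*(\theta).
\end{equation}
For the last inequality, mark $\Gamma_k$ with a maximizer and pass to a
subsequential local limit. For the first, approximate a local fixed point in
mean by a continuous function of a ball of finite radius. Evaluate this
function on $\Gamma_k$ and apply Lemma~\ref{lem:approx}.

It now suffices to prove $\varphi(\theta)=\varphi^*(\theta)$ at each point of
differentiability of $\varphi^*$, and then let $\theta\to0$. Take an optimal
extension. Given the $q$-marked tree, draw two conditionally independent copies
$\pi^1,\pi^2$ of its fixed point. The result is again unimodular. We show that
$\pi^1=\pi^2$ almost surely, which means that the fixed point is local.

Let $\mu^j_v$ be the posterior of $\sigma_v$ given the unperturbed output $s_v$
and incoming observations through $\pi^j$. The information in an extra output
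with function $w$ is
\[
\iota^j_v(w)=\E h_2(\langle w,\mu^j_v\rangle)-\E h_2(w(\sigma_v)).
\]
The Bethe entropy of $\pi^j$ under $q^{\theta'}$ is affine in $\theta'$. By
Lemma~\ref{lem:mono} it is at most $\varphi^*(\theta')$, with equality at
$\theta$. Consequently
\begin{equation}\label{eq:slope}
\E\int\iota^j_o(w)\,dw=-\frac{d\varphi^*}{d\theta},\qquad j=1,2,
\end{equation}
where $dw$ is the uniform probability measure.

Take finite graphs with marks $(q,\pi^1,\pi^2)$ that converge to the joint law.
After a change on a vanishing fraction of nodes, they obey our conventions on
graphs. The lifts of a fixed graph form at least a fraction $e^{-O(n)}$ of all
bijections with their degrees. We may therefore replace each graph by a large
lift on which Theorem~\ref{thm:main} holds, with an error per node that tends
to zero along the sequence. This does not change the local limit.

On these graphs, raise $\theta$ to $\theta+\gamma$ and split the new outputs in
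two groups. An output at $v$ with function $w$ belongs to the first group if
$\iota^1_v(w)\le\iota^2_v(w)$, and to the second otherwise. Let $q^{(j)}$ be
$q^\theta$ with only group $j$ added. By \eqref{eq:sub},
\[
H_\Gamma(q^{(1)})+H_\Gamma(q^{(2)})
\le H_\Gamma(q^\theta)+H_\Gamma(q^{\theta+\gamma}).
\]
Since Theorem~\ref{thm:main} holds for all assignments, we may replace
$H_\Gamma$ by $\Phi_\Gamma$. Bound $\Phi_\Gamma(q^{(j)})$ from below by
Lemma~\ref{lem:approx} applied to $\pi^j$, and bound the right side by
\eqref{eq:sandwich}. In the limit,
\[
2\varphi^*(\theta)-\gamma\,\E\int\min(\iota^1_o,\iota^2_o)\,dw
\le\varphi^*(\theta)+\varphi^*(\theta+\gamma).
\]
Let $\gamma\to0$ and compare with \eqref{eq:slope}. We find that almost surely
$\iota^1_o(w)=\iota^2_o(w)$ for all $w$.

All even Taylor coefficients of $h_2$ at $1/2$ are non-zero. The function
$\iota^j_v$ thus determines the expectation of every homogeneous polynomial of
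even degree in $\mu^j_v$. Since the entries of $\mu^j_v$ sum to one, it
determines the law of $\mu^j_v$.

Now let $v$ be a check and condition on $\sigma_v=(1,\dots,1)$. The vector of
log-posterior ratios is the sum of two independent bounded vectors. One comes
from $s_v$ and has the same law for $j=1,2$. The other comes from the incoming
messages. Dividing Laplace transforms shows that this second vector also has
the same law for $j=1,2$. Hence $\pi^1$ and $\pi^2$ agree on the edges that
enter checks. By the fixed-point equation they agree on all edges.\qed

\end{document}
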